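\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\mix}{t_{\mathrm{mix}}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\zero}{\mathbf{0}}
\numberwithin{equation}{section}

\title{Even scalar ferromagnets with tunable mass are approximable if the potential is convex in $s^2$, and \#BIS-hard otherwise}
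\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify even single-spin measures on $\RR$ by the complexity of approximating the ferromagnetic partition function on arbitrary graphs. The couplings, nonnegative fields and quadratic (mass) terms are part of the input, and are polynomially bounded. Under mild tail and computability assumptions, there is a fully-polynomial randomized approximation scheme if the measure is of Ising type or its potential is convex in the squared spin. In every other case the problem is \#BIS-hard. The algorithm is based on the Prokof'ev-Svistunov worm process. We prove that this process is rapidly mixing, on all finite connected graphs and at all temperatures, for every zero-field ferromagnet with bounded ultra sub-Gaussian spins.
\end{abstract}

\section{Introduction}
Let $\mu$ be an even probability measure on $\RR$. The scalar ferromagnet with single-spin measure $\mu$ on a finite graph $G=(V,E)$ has partition function
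\begin{equation}
Z=\int\exp\Big(\sum_{uv\in E}J_{uv}s_us_v+\sum_{v\in V}\big(h_vs_v+a_vs_v^2\big)\Big)\prod_{v\in V}\mu(ds_v).
\label{Z}
\end{equation}
Here $J_{uv}\ge0$ are the couplings, $h_v\ge0$ the external fields, and $a_v\in\RR$ the mass terms. The inverse temperature is absorbed into these parameters. The Ising model is the case $\mu=\frac12(\delta_{-1}+\delta_1)$, and lattice $P(\phi)$ field theories arise when $\mu(ds)\propto e^{-p(s^2)}ds$ for a polynomial $p$. We ask for which $\mu$ there is a \emph{fully-polynomial randomized approximation scheme} (fpras) for $Z$.

For the Ising model, an fpras was found by Jerrum and Sinclair~\cite{JS}. Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT} later proved rapid mixing, on all connected graphs and at all temperatures, for the \emph{worm process} of Prokof'ev and Svistunov~\cite{PS}. Rapid mixing of the random-cluster dynamics~\cite{GuoJerrum} and an fpras for all two-point correlations~\cite{GJcov} followed. At zero field and fixed temperature, Ising samples can now be produced in nearly quadratic time~\cite{FGZ}.

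The worm process was designed from the outset for more general spins~\cite{PS}, and it is used in practice for lattice field theory~\cite{KVW}. Much less is known rigorously in that setting. The classical way to transfer a result from the Ising model is to write $\mu$ as a limit of block spins of Ising ferromagnets, as Simon and Griffiths~\cite{SG} did for quartic potentials. Such measures have the Lee-Yang property. By a theorem of Newman~\cite{Newman}, every polynomial potential of degree six or more in $s$ loses that property for some value of the mass, so this route stops at degree four. Approximation schemes have recently been obtained for perfect matchings in general graphs~\cite{OpenAI}, for common bases of two matroids~\cite{ChenLiu}, and for the XY model~\cite[Appendix A]{Miao}. To our knowledge they do not settle the status of~\eqref{Z}, and we do not use them.

In the other direction, Goldberg and Jerrum showed that the ferromagnetic Potts model~\cite{GJPotts}, and the Ising model with fields of both signs~\cite{GJfields}, are at least as hard to approximate as \#BIS. This is the problem of counting independent sets in bipartite graphs~\cite{DGGJ}, for which no fpras is known.

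In this article we locate the boundary between the two behaviours, for all $\mu$ satisfying mild tail and computability assumptions. We call $\mu$ a \emph{BFS measure} if either $\mu=\frac12(\delta_{-r}+\delta_r)$ for some $r>0$, or
$$
\mu(ds)=g(s^2)\,ds\qquad\text{with $g:(0,\infty)\to[0,\infty)$ log-concave.}
$$
This condition goes back to the work of Brydges, Fr\"ohlich and Spencer~\cite{BFS} on correlation inequalities. It holds for all potentials in the Ellis-Monroe-Newman class~\cite{EMN}. We show that~\eqref{Z} has an fpras if $\mu$ is a BFS measure, and is \#BIS-hard if it is not. The fpras comes from a mixing bound for the worm process which holds for a still larger class of bounded spins.

The proof in~\cite{CGHT} exchanges edges between two independent configurations, which leaves the product of their weights unchanged. For general spins the weights depend on the vertex degrees, and this invariance is lost. McQuillan's windability condition~\cite{McQuillan} restores it for certain vertex weights. We take a different approach. The main new ingredient is a splitting lemma, which shows that a defect can always be passed from a vertex to a neighbour without creating further defects. Its proof uses the extreme-point approach of Fradelizi and Gu\'edon~\cite{FG} to the localization lemma of Lov\'asz and Simonovits~\cite{LS}. An induction then turns it into a transport inequality. This step is modelled on the recursive coupling of Chen and Gu~\cite{ChenGu} for log-concave Holant problems, and is related to the transport flows of~\cite{CFJ}. Finally, a martingale argument in the spirit of~\cite{ChenEldan} reveals the moduli of the spins one at a time. What remains is an Ising model, to which the paths of~\cite{CGHT} apply.

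\subsection{Outline}
Notation is fixed in Section~\ref{sec:prelim}, and the results are stated in Section~\ref{sec:results}. Section~\ref{sec:worm} defines the Prokof'ev-Svistunov (PS) measure and the worm process for general spins. Section~\ref{sec:mixing} derives rapid mixing from the transport inequality, which is proved in Section~\ref{sec:transport}. The approximation scheme is constructed in Section~\ref{sec:fpras}, and the negative results are proved in Section~\ref{sec:hard}.

\subsection{Preliminaries}\label{sec:prelim}
Graphs are finite and simple. We write $n=|V|$, let $\Delta$ be the maximum degree, and put $\|J\|=\sum_eJ_e$ and $\NN=\{0,1,\dots\}$.

A \emph{current} is an element $A\in\NN^E$, which we also regard as a multigraph on $V$. It has $|A|=\sum_eA_e$ edges, its degrees are $d_A(v)$, and its set of odd vertices is $\partial A$. The empty current is $\zero$, and $A+e$ is obtained by adding one copy of $e$ to $A$. We abbreviate $J^A/A!=\prod_eJ_e^{A_e}/A_e!$. For a function $f$ of currents, we set
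$$
f_e(A)=f(A+e),\qquad \nabla_ef=f_e-f.
$$

A nonnegative sequence $(w_k)_{k\in\NN}$ is \emph{log-concave} if its support is an interval and $w_k^2\ge w_{k-1}w_{k+1}$ for $k\ge1$. This property is preserved by products, minima and pointwise limits. Following Nayar and Oleszkiewicz~\cite{NO}, we call an even probability measure $\mu$ \emph{ultra sub-Gaussian} if the sequence
\begin{equation}
w_k=\frac1{(2k-1)!!}\int s^{2k}\,\mu(ds),\qquad k\in\NN,
\label{USG}
\end{equation}
is log-concave. Examples include the BFS measures (Lemma~\ref{lem:BFS}) and the Lee-Yang measures in Newman's class $\mathcal L$~\cite{HNT}. We write $\mu^{(a)}$ for the probability measure proportional to $e^{as^2}\mu(ds)$.

An even probability measure $\mu\ne\delta_0$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $\log\int e^{as^2}\mu(ds)$ is bounded by a polynomial in $a$, for $a\ge1$;
\item[(A2)] for $M,k,b\in\NN$, the number $\int_{|s|\le M}s^k\mu(ds)$ can be computed to $b$ binary places in time polynomial in $M+k+b$.
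\end{itemize}
For fixed admissible $\mu$, the problem $\textsc{Ferro}(\mu)$ is to compute~\eqref{Z}, given $G$ and rational $J,h,a$. The integer
$$
\Lambda=\Big\lceil n+\|J\|+\sum_v(h_v+|a_v|)\Big\rceil
$$
is counted in unary in the input size. An fpras returns $Z$ to relative error $\epsilon$, with probability at least $3/4$, in time polynomial in the input size and $\epsilon^{-1}$. Hardness refers to approximation-preserving reductions~\cite{DGGJ}.

\subsection{Statement of Main Results}\label{sec:results}
\begin{theorem}\label{thm:dichotomy}
Let $\mu$ be admissible.
\begin{itemize}
\item[(i)] If $\mu$ is a BFS measure, then $\textup{\textsc{Ferro}}(\mu)$ has an fpras.
\item[(ii)] Otherwise $\textup{\textsc{Ferro}}(\mu)$ is \#BIS-hard, even when $h=0$ and every $a_v$ equals a constant depending only on $\mu$.
\end{itemize}
\end{theorem}

Polynomial potentials are admissible, so we obtain the following classification of lattice $P(\phi)$ models.

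\begin{corollary}
Let $\mu(ds)\propto e^{-p(s^2)}ds$, where $p$ is a rational polynomial of degree at least two with positive leading coefficient. Then $\textup{\textsc{Ferro}}(\mu)$ has an fpras if $p$ is convex on $[0,\infty)$, and is \#BIS-hard if it is not.
\end{corollary}

For example, the potential $s^6+\gamma s^4$ is tractable for $\gamma\ge0$ and hard for $\gamma<0$.

Let $P$ denote the transition matrix of the worm process, and $\pi$ its stationary distribution; both are defined in Section~\ref{sec:worm}. For $\delta\in(0,1)$, let $\mix(A,\delta)$ be the least $t$ for which $P^t(A,\cdot)$ is within total variation distance $\delta$ of $\pi$. The state space is infinite, so the initial state must enter any bound. For a given single-spin measure, we call the process \emph{rapidly mixing} if, on all connected graphs and for all couplings, $\mix(A,\delta)$ is bounded by a polynomial in $n$, $\|J\|$, $\log\pi(A)^{-1}$ and $\log\delta^{-1}$.

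\begin{theorem}\label{thm:mixing}
Consider a ferromagnet with $h=a=0$ and positive couplings on a connected graph with $n\ge2$. Suppose each vertex $v$ carries an ultra sub-Gaussian measure $\mu_v$, supported in $[-1,1]$ and with variance at least $\kappa>0$. Then for every state $A$ of the worm process and every $\delta\in(0,1)$,
$$
\mix(A,\delta)\le1250\,\Delta\,\kappa^{-3}n^6\left\lceil12\|J\|+\log_2\frac{15n^2}{\delta^2\pi(A)}\right\rceil^7.
$$
In particular, $\mix(\zero,\delta)=O\big(\Delta\kappa^{-3}n^6(\|J\|+\log(n/\delta))^7\big)$.
\end{theorem}

We have not tried to optimize the exponents. For the worm process itself, the boundary in Theorem~\ref{thm:dichotomy} is sharp without any complexity assumption.

\begin{corollary}\label{cor:worm}
Let $\mu\neq\delta_0$ be an even probability measure on $[-1,1]$. The worm process with single-spin measure $\mu^{(a)}$ is rapidly mixing for every fixed $a\in\RR$ if and only if $\mu$ is a BFS measure.
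\end{corollary}

\begin{remark}
The classification is complete because the mass is tunable. If we insist on $a=0$, then for bounded admissible $\mu$ our proofs give an fpras when $\mu$ is ultra sub-Gaussian, and \#BIS-hardness when $u\mapsto\log\int e^{s\sqrt u}\mu(ds)$ is not concave. We do not classify the measures between these two conditions. Our hard instances have unbounded degree.
\end{remark}

\section{The PS measure and worm process for general spins}\label{sec:worm}
In Sections~\ref{sec:worm}--\ref{sec:transport}, the graph is connected, $n\ge2$, every $J_e$ is positive, and $h=a=0$. The spin at $v$ has an even law $\mu_v$ on $[-1,1]$, with variance at least $\kappa>0$. Gibbs expectations are denoted $\langle\cdot\rangle$.

\subsection{Current expansion}
Let $c_v(k)=\int|s|^k\mu_v(ds)$, and define two measures on currents by
$$
\lambda(A)=\frac{J^A}{A!}\prod_vc_v\big(2\lceil d_A(v)/2\rceil\big),\qquad
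\bar\lambda(A)=\frac{J^A}{A!}\prod_vc_v\big(d_A(v)\big).
$$
For $W\subseteq V$, let $\sC_W$ be the set of currents with $\partial A=W$, and let $s_W=\prod_{v\in W}s_v$. We write $\sC_0=\sC_\emptyset$, and let $\sC_2$ be the set of currents with exactly two odd vertices.

Put $U=\sum_{uv\in E}J_{uv}s_us_v$. Since odd moments vanish, the multinomial theorem gives
\begin{equation}
\lambda\big(\sC_W\cap\{|A|=k\}\big)=\int s_W\frac{U^k}{k!}\prod_v\mu_v(ds_v).
\label{expansion}
\end{equation}
Summing over $k$, we find
\begin{equation}
\lambda(\sC_W)=Z\langle s_W\rangle\le Z=\lambda(\sC_0),\qquad 1\le Z\le e^{\|J\|}.
\label{sources}
\end{equation}

\subsection{Prokof'ev-Svistunov measure}
As in~\cite{CGHT}, let $\worm=\sC_0\cup\sC_2$, and let $\psi$ equal $n$ on $\sC_0$ and $2$ on $\sC_2$. The PS measure on $\worm$ is
$$
\pi(A)=\frac{\psi(A)\lambda(A)}{\sZ},\qquad \sZ=n\lambda(\sC_0)+2\lambda(\sC_2).
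$$
By~\eqref{sources} we have $nZ\le\sZ\le n^2Z$, and hence
\begin{equation}
\pi(\sC_0)\ge\frac1n,\qquad\pi(\zero)\ge\frac{e^{-\|J\|}}{n}.
\label{pi bounds}
\end{equation}

\subsection{Worm process}
From a state $A\in\worm$, a move is proposed as follows.
\begin{itemize}
\item Pick $v$ uniformly from $V$ if $A\in\sC_0$, and uniformly from $\partial A$ if $A\in\sC_2$.
\item Pick a neighbour $u$ of $v$ uniformly.
\item Propose $A+uv$ or $A-uv$ with equal probability. A proposal with a negative entry is rejected.
\end{itemize}
Let $K$ be the resulting kernel on $\worm$. The worm process is the lazy Metropolis-Hastings chain given by
$$
\pi(A)P(A,A')=\tfrac12\min\{\pi(A)K(A,A'),\,\pi(A')K(A',A)\},\qquad A\ne A'.
$$
The operator $P$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Its Dirichlet form is
$$
\sE(f)=\sum_{(A,e):\,A,A+e\in\worm}\pi(A)P(A,A+e)\,(\nabla_ef(A))^2.
$$

\begin{lemma}\label{lem:conductance}
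If $A$ and $A+e$ both lie in $\worm$, then
$$
\sZ\,\pi(A)P(A,A+e)\ge\frac{\kappa^3}{4\Delta}\,\bar\lambda(A)\min\Big\{1,\frac{J_e}{A_e+1}\Big\}.
$$
\end{lemma}
\begin{proof}
Each $c_v$ is nonincreasing and log-convex, with $c_v(0)=1$. Thus $c_v(k+1)/c_v(k)$ is at least $c_v(1)\ge\kappa$ for $k\ge0$, and at least $c_v(2)/c_v(1)\ge\sqrt\kappa$ for $k\ge1$. It follows that $\kappa\bar\lambda\le\lambda\le\bar\lambda$ on $\worm$, and that $\bar\lambda(A+e)\ge\kappa^2J_e\bar\lambda(A)/(A_e+1)$.

If either of the two states lies in $\sC_2$, then $e$ meets one of its odd vertices. So each state $B$ of the two proposes the other with probability at least $1/(2\Delta\psi(B))$. The left-hand side is therefore at least $\min\{\lambda(A),\lambda(A+e)\}/(4\Delta)$.
\end{proof}

\section{Proof of Rapid Mixing}\label{sec:mixing}
Throughout this section each $\mu_v$ is ultra sub-Gaussian. Theorem~\ref{thm:mixing} follows from a Poincar\'e inequality with an exponentially small error term.

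\begin{lemma}\label{lem:poincare}
For every integer $D\ge12\|J\|$ and every $f:\worm\to[0,1]$,
$$
\var_\pi f\le1248\,\Delta\kappa^{-3}n^6D^6\,\sE(f)+14n^22^{-D}.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $D$ be the integer whose seventh power appears in the theorem, and write the bound of Lemma~\ref{lem:poincare} as $C\sE(f)+\eta$. Let $f$ be the indicator of a set of states, and put $V_t=\var_\pi(P^tf)$. Since the spectrum of $P$ lies in $[0,1]$,
$$
V_t-V_{t+1}\ge\sE(P^tf)\ge(V_t-\eta)/C.
$$
Hence $V_t\le e^{-t/C}+\eta$. For $t\ge CD$ this is at most $15n^22^{-D}\le\delta^2\pi(A)$, so $|P^tf(A)-\pi(f)|\le\delta$. The bound from $\zero$ follows from~\eqref{pi bounds}.
\end{proof}

The rest of this section proves Lemma~\ref{lem:poincare}. Fix $D$ and $f$, and extend $f$ by zero to all currents. The assumption on $D$ gives
\begin{equation}
\sum_{k>D}\frac{(2\|J\|)^k}{k!}\le\sum_{k>D}\Big(\frac e6\Big)^k\le2^{-D}.
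\label{tail}
\end{equation}

\subsection{Spins with fixed moduli}
Let $\rho$ be the law of $(|s_v|)_{v\in V}$ under $\prod_v\mu_v$. For $r\in[0,1]^V$, put
$$
\lambda_r(A)=\frac{J^A}{A!}\prod_vr_v^{d_A(v)},\qquad Z_r=\lambda_r(\sC_0),
$$
so that $\bar\lambda=\int\lambda_r\,\rho(dr)$. These are the current weights of an Ising model with couplings $J_{uv}r_ur_v$. In particular, $\lambda_r(\sC_W)\le Z_r$ for all $W$, by~\eqref{sources}.

Let $\sB$ be the set of currents whose degrees are all at most $2D$, and define
$$
\sD_r=\sum_{(A,e):\,A\in\sB,\ A,A+e\in\worm}J_e\lambda_r(A)(\nabla_ef(A))^2,\qquad\sD=\int\sD_r\,\rho(dr).
$$
In this sum $A_e+1\le3D$ and $J_e\le D$, so Lemma~\ref{lem:conductance} gives
\begin{equation}
\sD\le12\,\Delta D\kappa^{-3}\sZ\,\sE(f).
\label{D to E}
\end{equation}
The next lemma is the path argument of~\cite{CGHT}, written for currents.

\begin{lemma}\label{lem:ising}
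If $|W|\in\{0,2\}$, then
$$
\sum_{I\in\sC_W}\sum_{F\in\sC_0}\lambda_r(I)\lambda_r(F)(f(I)-f(F))^2\le DZ_r\sD_r+2^{-D}.
$$
\end{lemma}
\begin{proof}
By~\eqref{tail}, the pairs with $|I|+|F|>D$ contribute at most $2^{-D}$. Group the other pairs according to $M=I+F$, and treat parallel edges of $M$ as distinct. These pairs then contribute
$$
\sum_{M\in\sC_W,\,|M|\le D}\lambda_r(M)\sum_{I\subseteq M:\,\partial I=W}\big(f(I)-f(M\setminus I)\big)^2.
$$
For each $M$, list its edges as $e_1,\dots,e_k$ by first traversing a path joining the vertices of $W$, if $W\neq\emptyset$, and then traversing cycles one after another. Let $I_i=I\triangle\{e_1,\dots,e_i\}$, so that $I_0=I$ and $I_k=M\setminus I$. The set $\partial I_i$ has at most two elements, and does not depend on $I$.

With $B_i=I_i\setminus\{e_i\}$, the Cauchy-Schwarz inequality bounds the summand by $D\sum_i(\nabla_{e_i}f(B_i))^2$. Given $M$, the pair $(B_i,e_i)$ determines $i$. It also determines $I$, since only one of $B_i$ and $B_i\cup\{e_i\}$ has the odd vertices required of $I_i$.

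Now split $M$ into $B=B_i$, the edge $e=e_i$, and the remainder $B'$. The number of labelled splittings giving specified currents $B,e,B'$, multiplied by $\lambda_r(M)$, equals $\lambda_r(B)\lambda_r(e)\lambda_r(B')$. We have $\lambda_r(e)\le J_e$. Moreover $\partial B'=W\triangle\partial(B+e)$, so the sum over $B'$ is at most $Z_r$.
\end{proof}

\subsection{A transport inequality}
We now describe vertex weights by polynomials. For a finitely supported sequence $w$, let
$$
\Phi_w(z)=\sum_kw_k\frac{z^{2k}}{2^kk!}.
$$
Let $\sU$ be the set of all polynomials $\Phi_w$ and $z\Phi_w$ with $w$ nonzero and log-concave. We have
$$
z^2\Phi_w=\Phi_{(2kw_{k-1})},\qquad\Phi_w'=z\Phi_{(w_{k+1})},\qquad(z\Phi_w)'=\Phi_{((2k+1)w_k)}.
$$
Hence $\sU\cup\{0\}$ is closed under multiplication by $z$ and under differentiation. Let $\sU_V$ be the set of products $\phi=\prod_v\phi_v(z_v)$ with every $\phi_v\in\sU$.

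Write $\partial_v=\partial/\partial z_v$. A polynomial $Q$ in $(z_v)_{v\in V}$ with nonnegative coefficients defines a finitely supported measure on currents,
$$
\nu_Q(A)=\frac{J^A}{A!}\Big(\prod_v\partial_v^{d_A(v)}Q\Big)(0).
$$
Let $Z(Q)$ be its total mass. When $Z(Q)>0$, let $\EE_Q$, $\var_Q$ and $\cov_Q$ refer to the normalized measure. Checking on monomials, and using $d_A(x)=\sum_yA_{xy}$, one finds that for every function $g$
\begin{equation}
\nu_{z_xQ}(g)=\sum_{y\sim x}J_{xy}\,\nu_{\partial_yQ}(g_{xy}).
\label{move}
\end{equation}
Thus a factor $z_x$ can be traded for an edge $xy$ and a derivative at $y$. Finally, define
$$
\sI_Q(g)=\sum_{x\in V}\sum_{y\sim x}J_{xy}\,\nu_{\partial_xQ}\big((\nabla_{xy}g)^2\big).
$$
This quantity is linear in $Q$, and nondecreasing in each coefficient of $Q$.

\begin{lemma}[Transport inequality]\label{lem:transport}
Let $\phi\in\sU_V$ and $u,v\in V$, and suppose $Z(\phi)$ and $Z(\partial_u\partial_v\phi)$ are positive. Then for every function $g$ of currents,
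$$
Z(\phi)\,Z(\partial_u\partial_v\phi)\,\big(\EE_{\partial_u\partial_v\phi}\,g-\EE_\phi\,g\big)^2\le(\deg\phi)^2\,\sI_{\partial_v\phi}(g)\sum_{x\in V}Z(\partial_u\partial_x\phi).
$$
\end{lemma}

We defer the proof to Section~\ref{sec:transport}.

\subsection{Revealing one degree}
By a \emph{truncated transform} we mean the Taylor polynomial of order $2D$ of $\int e^{sz}\mu(ds)$, where $\mu$ is ultra sub-Gaussian and supported in $[-1,1]$. It belongs to $\sU$, because $(2k)!=2^kk!\,(2k-1)!!$. The Taylor polynomial of $\cosh(rz)$ is an example, for any $r\in[0,1]$. Fix $x\in V$, and write $d$ for the function $A\mapsto d_A(x)$.

\begin{lemma}\label{lem:cov}
Let $\phi\in\sU_V$ with $Z(\phi)>0$. Suppose $\phi_x$ is even of degree at most $D$, and every other $\phi_v$ is a truncated transform. Then
$$
Z(\phi)\cov_\phi(f,d)^2\le10n^3D^4\,\sI_{\partial_x\phi}(f).
$$
\end{lemma}
\begin{proof}
We first show that
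\begin{equation}
Z(\partial_y\partial_w\phi)\le2Z(\phi)\qquad\text{for all }y,w\ne x.
\label{ratio}
\end{equation}
Let $H=\sum_{v\sim x}J_{xv}s_v$, and let $U'$ be the part of $U$ coming from edges not incident with $x$. The integrals below are over $(s_v)_{v\ne x}$, with respect to the measures which define the $\phi_v$. Removing the truncations only increases weights, and $\phi_x(H)\ge0$ because $\phi_x$ is even. Therefore
$$
Z(\partial_y\partial_w\phi)\le\int\phi_x(H)\,s_ys_w\,e^{U'}\le\sum_{j\ge0}\int\phi_x(H)\frac{(U')^j}{j!}.
$$
The $j$th term is the weight of the sourceless currents with $j$ edges away from $x$. For $j\le D$ these currents lie in $\sB$, so such terms sum to at most $Z(\phi)$. By~\eqref{tail}, the other terms sum to at most the term $j=0$. This proves~\eqref{ratio}.

Let $\omega_y=J_{xy}Z(\partial_y\partial_x\phi)/Z(\phi)$, and ignore any $y$ with $\omega_y=0$. Since $d\cdot\nu_\phi=\nu_{z_x\partial_x\phi}$, identity~\eqref{move} gives $\sum_y\omega_y=\EE_\phi d\le D$ and
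$$
\cov_\phi(f,d)=\sum_{y\sim x}\omega_y\Big[\EE_{\partial_y\partial_x\phi}\nabla_{xy}f+\big(\EE_{\partial_y\partial_x\phi}f-\EE_\phi f\big)\Big].
$$
Apply the Cauchy-Schwarz inequality, and then Lemma~\ref{lem:transport} with $(u,v)=(y,x)$. As $\deg\phi\le2nD$, we obtain
$$
Z(\phi)\cov_\phi(f,d)^2\le2D\,\sI_{\partial_x\phi}(f)\Big[1+4n^2D^2\sum_{y\sim x}\sum_{w\in V}J_{xy}\frac{Z(\partial_y\partial_w\phi)}{Z(\phi)}\Big].
$$
In the double sum, the terms with $w=x$ total at most $D$. By~\eqref{ratio} the rest total at most $2(n-1)\|J\|$. The double sum is thus at most $nD$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:degree}
If every factor of $\phi\in\sU_V$ is a truncated transform, then
$$
Z(\phi)\var_\phi\big(\EE_\phi[f\mid d]\big)\le25n^3D^5\,\sI_{\partial_x\phi}(f)+3\cdot2^{-D}Z(\phi).
$$
\end{lemma}
\begin{proof}
Let $g(d)=\EE_\phi[f\mid d]\in[0,1]$. Obtain $\phi^\circ$ from $\phi$ by deleting the terms of degree greater than $D$ in $z_x$. By~\eqref{tail},
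$$
Z(\phi)\var_\phi g\le Z(\phi^\circ)\var_{\phi^\circ}g+2^{-D}.
$$
Sample a current from the normalization of $\nu_{\phi^\circ}$. Given the current, let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables with mean $\frac13+\frac d{3D}$, where $T=5D^3$.

Conditioning on an outcome $\sigma$ of $\xi_1,\dots,\xi_t$ multiplies the coefficients of $\phi^\circ_x$ by positive affine functions of the degree. This gives a polynomial $\phi^\sigma$ to which Lemma~\ref{lem:cov} applies, and for each $t$ we have $\sum_\sigma\phi^\sigma=\phi^\circ$. Given $\sigma$, the next increment of the martingale $\EE[f\mid\xi_1,\dots,\xi_t]$ has variance
$$
\frac{\cov(f,\xi_{t+1}\mid\sigma)^2}{\var(\xi_{t+1}\mid\sigma)}\le\frac92\Big(\frac{\cov_{\phi^\sigma}(f,d)}{3D}\Big)^2.
$$
Multiply by $Z(\phi^\sigma)$, and sum over $\sigma$ and $t$. By Lemma~\ref{lem:cov} and the linearity of $\sI$,
$$
Z(\phi^\circ)\var\big(\EE[f\mid\xi_1,\dots,\xi_T]\big)\le25n^3D^5\,\sI_{\partial_x\phi}(f).
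$$

Since $d$ is even, the possible means of the $\xi_t$ are $2/(3D)$ apart. By Hoeffding's inequality, their sample mean identifies $d$ except with probability $2e^{-2T/(9D^2)}\le2\cdot2^{-D}$. Hence $\EE\var(g\mid\xi_1,\dots,\xi_T)\le2\cdot2^{-D}$. The functions $f$ and $g$ have the same conditional mean given $\xi_1,\dots,\xi_T$. The law of total variance and the bound $Z(\phi)\ge1$ complete the proof.
\end{proof}

\subsection{Revealing the moduli}
\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Let $(r,A)$ have law proportional to $\lambda_r(A)\rho(dr)$ on $[0,1]^V\times(\sC_0\cap\sB)$. The normalizing constant is $Z'=\lambda(\sC_0\cap\sB)\le Z$. Put $g(r)=\EE[f(A)\mid r]$ and $\bar g=\EE g$.

Order the vertices, and reveal the $r_v$ in turn. Given $(r_v)_{v<x}$, the law of $A$ is the normalization of $\nu_\phi$. Here $\phi_v$ is the truncated transform of $\frac12(\delta_{-r_v}+\delta_{r_v})$ for $v<x$, and of $\mu_v$ for $v\ge x$. The density of $(r_v)_{v<x}$ with respect to $\rho$ is $Z(\phi)/Z'$.

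The conditional law of $r_x$ depends on $A$ only through $d=d_A(x)$. The increment of the Doob martingale of $f$ at step $x$ therefore has conditional variance at most $\var_\phi(\EE_\phi[f\mid d])$.

Next, $\nu_{\partial_w\partial_x\phi}$ is supported on currents in $\sB$ with $\partial A=\{w\}\triangle\{x\}$, and its $\rho$-average is at most $\bar\lambda$. Such a current determines $w$, and remains in $\worm$ when an edge at $w$ is added. Consequently $\int\sI_{\partial_x\phi}(f)\,d\rho\le\sD$. Integrating Lemma~\ref{lem:degree} and summing over $x$ gives
\begin{equation}
Z'\var g\le25n^4D^5\sD+3n2^{-D}Z.
\label{var g}
\end{equation}

By~\eqref{tail}, $\lambda_r(\sC_0\cap\sB)\ge\max\{1,Z_r/2\}$. For $|W|\in\{0,2\}$, Jensen's inequality and Lemma~\ref{lem:ising} then yield
$$
\sum_{I\in\sC_W}\lambda_r(I)(f(I)-g(r))^2\le2D\sD_r+2^{-D}.
$$
Using $\lambda_r(\sC_W)\le2\lambda_r(\sC_0\cap\sB)$ and~\eqref{var g}, we deduce
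$$
\sum_{I\in\sC_W}\bar\lambda(I)(f(I)-\bar g)^2\le4D\sD+2\cdot2^{-D}+4Z'\var g\le104n^4D^5\sD+14n2^{-D}Z.
$$
Recall that $\lambda\le\bar\lambda$. The values of $\psi$ on the sets $\sC_W$ sum to $n+2\binom n2=n^2$, so
$$
\sZ\var_\pi f\le104n^6D^5\sD+14n^32^{-D}Z.
$$
The lemma follows from~\eqref{D to E} and $\sZ\ge nZ$.
\end{proof}

\section{Proof of the transport inequality}\label{sec:transport}
Identity~\eqref{move} turns a factor $z_x$ into a derivative at a neighbouring vertex. To iterate it, we must turn a derivative back into a factor. The next lemma does this. The functional $\ell$ will represent the rest of the graph, about which nothing is assumed.

\begin{lemma}[Splitting lemma]\label{lem:split}
Let $\phi\in\sU$, and let $\ell$ be a linear functional on $\RR[z]$ with $\ell(z^j)\ge0$ for all $j$ and $\ell(\phi)=\ell(\phi')=1$. Then there are finitely many $\eta_i\in\sU$ and $\alpha_i,\beta_i\ge0$ such that
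$$
\phi+\phi'=\sum_i(\alpha_i+\beta_iz)\,\eta_i,\qquad\alpha_i\,\ell(\eta_i)=\beta_i\,\ell(z\eta_i)\quad\text{for every }i.
$$
\end{lemma}

We first show how this implies the transport inequality.

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Fix $u$, and put $\chi_R=\sum_xZ(\partial_u\partial_xR)$. Consider ordered pairs $(Q,R)$ with $Z(\partial_uQ)Z(R)>0$. Call such a pair a \emph{factor pair} if, up to order and positive scalar multiples, it is $(\phi,z_x\phi)$ for some $\phi\in\sU_V$ and $x\in V$. Call it a \emph{derivative pair} if, in the same sense, it is $(\phi,\partial_x\phi)$. Define
$$
T(Q,R;g)=\sqrt{Z(\partial_uQ)Z(R)}\;\big|\EE_{\partial_uQ}\,g-\EE_R\,g\big|.
$$
We claim that, for pairs of either kind with $\min\{\deg Q,\deg R\}\le L$, and for all $g$,
\begin{equation}
T(Q,R;g)\le L\sqrt{\sI_Q(g)\,\chi_R}.
\label{induction}
\end{equation}
The lemma is the case $(Q,R)=(\partial_v\phi,\phi)$.

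Rescaling $Q$ or $R$ does not affect~\eqref{induction}. We use induction on $L$, treating factor pairs first for each $L$. Terms of zero mass are omitted from all sums. In particular, when $L=0$ the sums over $y$ below are empty, which starts the induction.

By the product rule, moving a factor $z_x$ outside a derivative can only decrease coefficients. Hence~\eqref{move} implies
\begin{equation}
\sum_{y\sim x}J_{xy}\,\sI_{\partial_y\phi}(g_{xy})\le\sI_{z_x\phi}(g),\qquad\sum_{y\sim x}J_{xy}\,\chi_{\partial_y\phi}\le\chi_{z_x\phi}.
\label{monotone}
\end{equation}

\emph{Case 1: $(Q,R)=(z_x\phi,\phi)$.} Let $Q_y=J_{xy}\partial_y\phi$ and $p_y=Z(\partial_uQ_y)/Z(\partial_uQ)$. We have $\partial_uQ=z_x\partial_u\phi+\mathbf 1_{\{x=u\}}\phi$. So~\eqref{move} gives $\sum_yp_y\le1$ and
$$
\EE_{\partial_uQ}\,g-\EE_R\,g=\sum_yp_y\big(\EE_{\partial_uQ_y}g_{xy}-\EE_R\,g_{xy}\big)+\sum_yp_y\,\EE_R\nabla_{xy}g.
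$$
Therefore
$$
T(Q,R;g)\le\sum_y\sqrt{p_y}\,T(Q_y,R;g_{xy})+\Big(\sum_yJ_{xy}Z(\partial_u\partial_y\phi)\,\nu_\phi\big((\nabla_{xy}g)^2\big)\Big)^{1/2}.
$$
Each $(Q_y,R)$ is a derivative pair whose smaller degree is at most $L-1$. By induction, Cauchy-Schwarz and~\eqref{monotone}, the first term is at most $(L-1)\sqrt{\sI_Q(g)\chi_R}$. The second is at most $\sqrt{\sI_Q(g)\chi_R}$, because $Z(\partial_u\partial_y\phi)\le\chi_R$, and $\phi\le\partial_xQ$ coefficientwise.

\emph{Case 2: $(Q,R)=(\phi,z_x\phi)$.} Let $R_y=J_{xy}\partial_y\phi$ and $p_y=Z(R_y)/Z(R)$. Now~\eqref{move} gives $\sum_yp_y=1$ and $\EE_Rg=\sum_yp_y\EE_{R_y}(g+\nabla_{xy}g)$. Therefore
$$
T(Q,R;g)\le\sum_y\sqrt{p_y}\,T(Q,R_y;g)+\Big(Z(\partial_u\phi)\sum_yJ_{xy}\,\nu_{\partial_y\phi}\big((\nabla_{xy}g)^2\big)\Big)^{1/2}.
$$
The first term is bounded as in Case 1. In the second term, the sum is part of $\sI_Q(g)$, and $Z(\partial_u\phi)\le Z(\partial_u\partial_xR)\le\chi_R$.

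\emph{Case 3: $\{Q,R\}=\{\phi,\partial_x\phi\}$.} Write $\phi=\phi_x(z_x)\tilde\phi$. One of $Q,R$ is even in $z_x$ and the other is odd. Define
$$
\ell(z^j)=\begin{cases}Z\big(\partial_u(z_x^j\tilde\phi)\big)/Z(\partial_uQ)&\text{if $j$ has the parity of $Q$ in $z_x$},\\[2pt]
Z(z_x^j\tilde\phi)/Z(R)&\text{otherwise.}\end{cases}
$$
Apply Lemma~\ref{lem:split} to $\phi_x$, separate the even and odd parts, and multiply by $\tilde\phi$. This gives decompositions $Q=\sum_iQ_i$ and $R=\sum_iR_i$ with nonnegative coefficients, such that
$$
\frac{Z(\partial_uQ_i)}{Z(\partial_uQ)}=\frac{Z(R_i)}{Z(R)}.
$$
Whenever this ratio is positive, $(Q_i,R_i)$ is a factor pair whose smaller degree is at most $L$. The two mixtures have the same weights, so Cases 1 and 2 give
$$
T(Q,R;g)\le\sum_iT(Q_i,R_i;g)\le L\sum_i\sqrt{\sI_{Q_i}(g)\chi_{R_i}}\le L\sqrt{\sI_Q(g)\chi_R}.
$$
This proves~\eqref{induction}.
\end{proof}

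\begin{proof}[Proof of Lemma~\ref{lem:split}]
We first consider functionals with $\ell(z^j)>0$ for all $j$, without imposing any normalization. Write $[\eta]=\eta/\ell(\eta)$. We shall prove:
\begin{quote}
$(\ast)$ For nonconstant $\phi\in\sU$, the polynomial $[\phi]+[\phi']$ is a convex combination of polynomials $[\eta]+[z\eta]$ with $\eta\in\sU$.
\end{quote}
This implies the lemma. Indeed, apply $(\ast)$ to the functional $z^j\mapsto\ell(z^j)+\epsilon$. By Carath\'eodory's theorem, the number of terms can be bounded independently of $\epsilon$. Write them as $(\alpha_i+\beta_iz)\eta_i$ with $\eta_i(1)=1$. All degrees and coefficients stay bounded as $\epsilon\to0$, so we may pass to a subsequential limit.

It also suffices to prove $(\ast)$ for even $\phi$. If $\phi=z\zeta$ with $\zeta$ constant, there is nothing to prove. If $\zeta$ is even and nonconstant, then $[\phi]+[\phi']$ is a convex combination of $[z\zeta]+[\zeta]$ and $[z\zeta]+[z\zeta']$. The first has the required form. For the second, apply the even case to $\zeta$ and the functional $\eta\mapsto\ell(z\eta)$, and multiply by $z$.

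Fix an even bound on the degrees. Within this bound, let $\sT$ be the set of polynomials $[\eta]+[z\eta]$ with $\eta\in\sU$. Let $\sS$ be the set of polynomials
$$
X_w=[\Phi_w]+[\Phi_w']
$$
with $\Phi_w\in\sU$ nonconstant. The set $\sS\cup\sT$ is compact. The only point to check is a sequence in $\sS$ along which $[\Phi_w]\to[1]$. In that case $w_1/w_0\to0$, so log-concavity forces $[\Phi_w']\to[z]$, and the limit lies in $\sT$.

By Minkowski's theorem, it is now enough to show that every extreme point of the convex hull of $\sS\cup\sT$ lies in $\sT$. Suppose that $X_w\in\sS\setminus\sT$ is extreme. Let $\phi=\Phi_w$, and let $\{a,\dots,b\}$ be the support of $w$. Then $a<b$, since otherwise $X_w\in\sT$. For sequences $0\le v\le w$, put
$$
p(v)=\frac{\ell(\Phi_v)}{\ell(\phi)},\qquad q(v)=\frac{\ell(\Phi_v')}{\ell(\phi')}.
$$
Suppose $v$ and $w-v$ are nonzero and log-concave. If $p(v)=q(v)$, then $X_w=p(v)X_v+(1-p(v))X_{w-v}$. For such $v$, extremality therefore gives
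\begin{equation}
p(v)=q(v)\quad\Longrightarrow\quad v\text{ is proportional to }w.
\label{extreme}
\end{equation}

\emph{Step 1: an ordering.} For real $t$, let $w^t_k=w_k\min\{1,(t-k)_+\}$. Both $w^t$ and $w-w^t$ are log-concave. For $a<t<b+1$, they are nonzero and not proportional to $w$. By~\eqref{extreme} and continuity, $p(w^t)-q(w^t)$ has a constant strict sign on this interval.

Suppose the sign is negative. Let $v_k=kw_k/(b+1)$, so that $v$ and $w-v$ are log-concave and $\Phi_v$ is proportional to $z\phi'$. Since $v=\frac1{b+1}\sum_{j=1}^b(w-w^j)$, we have $q(v)<p(v)<1$. Put $\theta=(1-p(v))/(1-q(v))\in(0,1)$. Comparing even and odd parts shows that
$$
X_w=(1-p(v))\,X_{w-v}+\theta q(v)\,X_v+(1-\theta)\big([\phi']+[z\phi']\big).
$$
This convex combination gives positive weight to an element of $\sT$, which contradicts our choice of $X_w$. Hence
\begin{equation}
p(w^t)>q(w^t)\qquad\text{for }a<t<b+1.
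\label{order}
\end{equation}

\emph{Step 2: $w$ is geometric on its support.} For $\gamma>0$, let $g_k=\frac12w_a\gamma^{k-a}$ and $v=\min\{w,g\}$. Then $v$ is log-concave. So is $w-v=g\,(w/g-1)_+$, because $t\mapsto\log(e^t-1)$ is increasing and concave on $(0,\infty)$. Both sequences are nonzero at $a$.

As $\gamma\to0$ we have $v\to w^{a+1/2}$, and as $\gamma\to\infty$ we have $v\to w-w^{a+1/2}$. By~\eqref{order}, $p(v)-q(v)$ has opposite signs in these limits, so it vanishes for some $\gamma$. For that $\gamma$, \eqref{extreme} gives $v=w/2$. Thus $w_k=w_a\gamma^{k-a}$ for $a\le k\le b$.

\emph{Step 3: a quantile coupling.} Let $e_k=w_a\gamma^{k-a}z^{2k}/(2^kk!)$, so that $e_{k+1}'=\gamma ze_k$ and $\phi=\int_a^{b+1}e_{\lfloor t\rfloor}dt$. The map $t\mapsto p(w^t)$ is an increasing homeomorphism from $[a,b+1]$ onto $[0,1]$. The map $t\mapsto q(w^t)$ is one from $[\max\{a,1\},b+1]$ onto $[0,1]$. Let $\sigma$ and $\tau$ be their respective inverses. Then $\sigma\le\tau$ by~\eqref{order}, and a change of variables gives
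$$
X_w=\int_0^1\Big(\big[e_{\lfloor\sigma(\xi)\rfloor}\big]+\big[e'_{\lfloor\tau(\xi)\rfloor}\big]\Big)\,d\xi.
$$
Wherever $\tau-\sigma\le1$, the two monomials in the integrand have consecutive degrees, so the integrand lies in $\sT$.

We have $\tau-\sigma\le1$ at $\xi=0$ and at $\xi=1$. If $\tau-\sigma>1$ somewhere, let $[\xi_0,\xi_1]$ be the smallest closed interval containing all such points. Then $\tau=\sigma+1$ at both of its ends. The integral over this interval therefore equals
$$
\frac{\eta}{\ell(\phi)}+\frac{\gamma z\eta}{\ell(\phi')},\qquad\text{where}\quad\eta=\int_{\sigma(\xi_0)}^{\sigma(\xi_1)}e_{\lfloor t\rfloor}\,dt\in\sU.
$$
The functional $\ell$ takes the value $\xi_1-\xi_0$ on each of these two terms, so their sum is $(\xi_1-\xi_0)([\eta]+[z\eta])$.

We have expressed $X_w$ as a finite convex combination of elements of $\sT$. This contradicts its choice, and proves $(\ast)$.
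\end{proof}

\section{Fully-polynomial randomized approximation schemes}\label{sec:fpras}
The following moment comparison is classical; see~\cite{NO} and the references there. We include the short proof.

\begin{lemma}\label{lem:BFS}
Every BFS measure is ultra sub-Gaussian.
\end{lemma}
\begin{proof}
The two-point case is immediate. Let $\mu(ds)=g(s^2)ds$, and fix $k\ge1$. Choose $g_0(u)=Ce^{-\gamma u}$ so that $g(s^2)ds$ and $g_0(s^2)ds$ have equal moments of orders $2k-2$ and $2k+2$. For $g_0$, the sequence~\eqref{USG} is geometric, so we may assume $g$ and $g_0$ differ on a set of positive measure.

The set $\{g>g_0\}$ is an interval. Since two moments agree, $g-g_0$ changes sign at least twice, so the endpoints satisfy $0<u_1<u_2<\infty$. Then
$$
0\le\int s^{2k-2}(s^2-u_1)(u_2-s^2)\,(g-g_0)(s^2)\,ds=(u_1+u_2)\int s^{2k}(g-g_0)(s^2)\,ds,
$$
which gives $w_k^2\ge w_{k-1}w_{k+1}$.
\end{proof}

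\begin{lemma}\label{lem:anneal}
In the setting of Theorem~\ref{thm:mixing}, suppose the moments of the $\mu_v$ can be computed in time polynomial in their order and the number of binary places. Then $Z$ can be approximated to relative error $\epsilon$, with probability at least $3/4$, in time polynomial in $n$, $\|J\|$, $\kappa^{-1}$, $\epsilon^{-1}$ and the bit length of $J$.
\end{lemma}
\begin{proof}
Let $k=\lceil\|J\|\rceil$, and let $Z_i$ and $\pi_i$ correspond to the couplings $iJ/k$. Then $Z_0=1$, $Z_k=Z$, and
$$
\frac{Z_{i-1}}{Z_i}=\EE_{\pi_i}\big[(1-1/i)^{|A|}\,\big|\,\sC_0\big].
$$
The random variable lies in $[0,1]$. The ratio is at least $1/e$, since $|U|\le k$. So polynomially many independent samples estimate all $k$ ratios to relative error $\epsilon/(4k)$, with high probability.

By Theorem~\ref{thm:mixing} and~\eqref{pi bounds}, sufficiently accurate samples are obtained in polynomial time by running the worm process from $\zero$ and discarding outcomes outside $\sC_0$. Since $c_v(2j)\ge\kappa^j$, polynomially many binary places suffice for the acceptance probabilities.
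\end{proof}

From now on, $c$ and $C$ denote positive constants depending only on $\mu$, whose values may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
The exponent in~\eqref{Z} is at most $\Lambda\sum_v(1+s_v^2)$. Configurations in which some $|s_v|$ exceeds $M$ therefore contribute at most
$$
n\,e^{n\Lambda-M^2}\Big(\int e^{(\Lambda+1)s^2}\mu(ds)\Big)^n.
$$
Jensen's inequality gives $Z\ge e^{-C\Lambda}$. By (A1), there is an integer $M$, polynomial in $\Lambda$ and $\log\epsilon^{-1}$, for which discarding these configurations causes relative error at most $\epsilon/4$.

Let $\mu_v$ be the law of $s/M$ under $\mu^{(a_v)}$ conditioned on $|s|\le M$. This is a BFS measure on $[-1,1]$, so it is ultra sub-Gaussian. Its moments and normalizing constant can be computed in polynomial time from (A2), by Taylor expansion.

We claim that its variance is at least $c/(\Lambda M^2)$. This is clear in the two-point case. Otherwise $\mu(ds)=g(s^2)ds$, where $g$ is log-concave and integrable, and hence bounded. Fix $u_0>0$ with $g(u_0)>0$. For $0<u\le u'\le u_0$ we have
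$$
g(u')\ge\min\{g(u),g(u_0)\}\ge c\,g(u).
$$
Put $\tau=\frac12(\min\{u_0,1\}/\Lambda)^{1/2}$. Translating by $\tau$ shows that $\mu^{(a_v)}([0,\tau])\le C\mu^{(a_v)}([\tau,2\tau])$, which proves the claim.

After rescaling, the couplings are $M^2J_e$ and the fields are $Mh_v$. Replace the fields by couplings $Mh_v$ to one new vertex carrying the measure $\frac12(\delta_{-1}+\delta_1)$. By spin-flip symmetry, this does not change the partition function. Delete edges with zero coupling, and apply Lemma~\ref{lem:anneal} to each nontrivial component, taking medians of repeated runs to reduce the failure probability.
\end{proof}

\section{Hardness and torpid mixing}\label{sec:hard}
In this section $\mu\ne\delta_0$ is an even probability measure satisfying (A1). Define
$$
L_\mu(u)=\log\int e^{s\sqrt u}\,\mu(ds),\qquad u\ge0.
$$
This function is analytic, increasing and unbounded, and $L_\mu(u)=o(u)$ at infinity. We show that if $\mu$ is not a BFS measure, then for some mass the model on the complete graph has a first-order transition. As in~\cite{GJPotts}, the coexisting phases then serve as a gadget.

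\begin{lemma}\label{lem:nonconcave}
If $L_{\mu^{(-t)}}$ is concave for every positive integer $t$, then $\mu$ is a BFS measure.
\end{lemma}
\begin{proof}
Convolve $\mu$ with a centred Gaussian of variance $1/(2t)$. The result has density $g_t(s^2)$, where
$$
\log g_t(u)=L_{\mu^{(-t)}}(4t^2u)-tu+\text{const}.
$$
So $g_t$ is log-concave. The measure $g_t(u)du$ on $(0,\infty)$ is the image of $|s|g_t(s^2)ds$ under $s\mapsto s^2$. As $t\to\infty$, it converges weakly to the image of $|s|\mu(ds)$, which is nonzero.

A weak limit of log-concave probability measures on $\RR$ is either a point mass or has a log-concave density~\cite{Borell}. Hence $\mu$ has the required form away from the origin.

To exclude an atom at the origin, let $m_2$ and $m_4$ be the second and fourth moments of $\mu^{(-t)}$. Concavity at $u=0$ and the Cauchy-Schwarz inequality give $m_4\le3m_2^2\le3m_4\,\mu^{(-t)}(s\ne0)$. So $\mu^{(-t)}(\{0\})\le2/3$ for every $t$. Letting $t\to\infty$ shows that $\mu(\{0\})=0$.
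\end{proof}

We may thus replace a non-BFS measure by a suitable $\mu^{(-t)}$, which preserves (A1) and, for admissible $\mu$, also (A2). For the rest of the section we assume that \emph{$L_\mu$ is not concave}, and take $h=a=0$.

\subsection{Phase coexistence on the complete graph}
There is a $\beta>0$ for which $L_\mu(u)-u/(2\beta)$ has more than one maximizer on $[0,\infty)$. Otherwise the maximizer would vary continuously from $0$ to $\infty$ as $\beta$ increases. Then $L_\mu$ would have an upper supporting line at every point, and would be concave.

Fix such a $\beta$, and set $\Psi(x)=L_\mu(x^2)-x^2/(2\beta)$. Let $Y$ be the set of $b\in\RR$ for which $\beta b$ maximizes $\Psi$. This set is symmetric, and it is finite by analyticity. Its two largest elements $\alpha$ and $\omega$ satisfy $0\le\alpha<\omega$.

Consider the ferromagnet on the complete graph $K_N$ with all couplings equal to $\beta/N$, and let $Z_N$ be its partition function. With $y=\frac1N\sum_is_i$ and $q=\frac1N\sum_is_i^2$, its interaction is $U=\beta(Ny^2-q)/2$.

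\begin{lemma}\label{lem:gadget}
There are constants $c_0\in(0,1)$ and $C_0$ with the following property. For $b\in Y$, let $p_N(b)$ be the probability of the event $\Gamma_b=\{q\le C_0,\ |y-b|\le N^{-c_0}\}$. Then for all large $N$,
$$
p_N(b)\ge cN^{-1/2},\qquad\sum_{b\in Y}p_N(b)\ge1-e^{-N^{1/3}},\qquad\langle e^{tq}\rangle\le e^{Ct}\quad(0\le t\le N).
$$
\end{lemma}
\begin{proof}
We have $Z_N\ge1$ and $U\le\beta Nq/2$, so (A1) gives $\langle e^{Nq}\rangle\le e^{CN}$. Jensen's inequality gives the last assertion. Markov's inequality gives a $C_0$ such that $q\le C_0$ with probability at least $1-e^{-N}$.

Let $x$ be $\beta y$ plus an independent centred Gaussian of variance $\beta/N$. Integrating out the spins shows that $x$ has density
\begin{equation}
\frac1{Z_N}\sqrt{\frac N{2\pi\beta}}\;e^{N\Psi(x)}\theta_N(x).
\label{density}
\end{equation}
Here $\theta_N(x)$ is the mean of $e^{-\beta q/2}$ when the spins are independent with law proportional to $e^{xs}\mu(ds)$. Thus $\theta_N\le1$, and by Jensen's inequality $\theta_N$ is bounded below on compact sets, uniformly in $N$.

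For some $k\ge1$, analyticity gives $\max\Psi-\Psi(x)\ge c\min\{1,\operatorname{dist}(x,\beta Y)\}^{2k}$. Also, $-\Psi$ grows quadratically at infinity. It follows that $x$ lies within $N^{-1/2}$ of any given point of $\beta Y$ with probability at least $cN^{-1/2}$. It lies farther than $N^{-1/(4k)}$ from $\beta Y$ with probability at most $e^{-c\sqrt N}$. Finally, $|x-\beta y|\le N^{-1/4}$ except with probability $e^{-c\sqrt N}$. Any $c_0\in(0,1/(4k))$ will therefore do.
\end{proof}

Suppose now that $\mu$ is admissible. We shall need to compute $\beta$ to within $N^{-2}$, and $\alpha$, $\omega$, $\log Z_N$, $\log p_N(\alpha)$ and $\log p_N(\omega)$ to within $O(N^{-1})$, in time polynomial in $N$.

This is routine. By (A1) and (A2), the integrals $\int e^{xs-ts^2}\mu(ds)$ can be evaluated efficiently for bounded $x$ and $t$. Consider the difference between the maxima of $\Psi$ over fixed small neighbourhoods of $\beta\omega$ and $\beta\alpha$. As the parameter in $\Psi$ is varied near $\beta$, this difference increases at a rate bounded away from zero. So bisection and grid search locate $\beta$, and then $\alpha$ and $\omega$. The remaining quantities are obtained by numerical integration of~\eqref{density} over fixed bounded intervals.

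\subsection{Reduction from \#BIS}
\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
Let $H$ be a bipartite graph on $\{1,\dots,n\}$ with parts $V_1$ and $V_2$, and let $i(H)$ be its number of independent sets. Given $\epsilon\in(0,1)$, take $m=\lceil C_1n^2/\epsilon\rceil$ and $N=m^{C_2}$. The integer $C_2$, and then $C_1$, are chosen sufficiently large in terms of $\mu$.

In variables $y_0,y_1,\dots,y_n$, define the linear forms
$$
t_v=\frac{y_v-\alpha y_0/\omega}{\omega-\alpha},\qquad\bar t_v=\frac{y_0-y_v}{\omega-\alpha}.
$$
With $\gamma=\log(p_N(\alpha)/p_N(\omega))=O(\log N)$, define the quadratic form
$$
\sQ=m^5y_0^2+\sum_{v=1}^n\big(m^3t_v\bar t_v+\gamma t_v^2\big)-m\sum_{\substack{uv\in E(H)\\u\in V_1}}t_u\bar t_v=\sum_{0\le u\le v\le n}B_{uv}y_uy_v.
$$
Then $\sum|B_{uv}|=O(m^5)$. All off-diagonal coefficients are nonnegative. Indeed, each edge $uv$ contributes a positive multiple of $y_uy_v$, and the coefficient of $y_0y_v$ is at least $cm^3-O(nm+\log N)$.

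Build a ferromagnet from $n+1$ copies of the model on $K_N$, and let $y_v,q_v$ refer to copy $v$. For $u<v$, join every spin of copy $u$ to every spin of copy $v$ with coupling $B_{uv}/N^2$. Add $2B_{vv}/N^2$ to each coupling inside copy $v$, which leaves it positive. Use the rational approximations described above in place of $\beta,\alpha,\omega,\gamma$. The partition function of this ferromagnet satisfies
$$
\frac Z{Z_N^{n+1}}=\Big\langle\exp\Big(\sQ(y_0,\dots,y_n)+O\Big(\frac{m^5}N\sum_vq_v\Big)\Big)\Big\rangle,
$$
where the expectation is over independent copies.

If every copy lies in some $\Gamma_b$, then the exponent is within $O(m^6N^{-c_0})$ of the value of $\sQ$ at the corresponding point of $Y^{n+1}$. In all cases the exponent is at most $Cm^5\sum_vq_v$. By Cauchy-Schwarz and Lemma~\ref{lem:gadget}, the remaining configurations contribute at most $\exp(Cm^6-N^{1/3}/2)$. Hence
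\begin{equation}
\frac Z{Z_N^{n+1}}=\big(1+O(1/m)\big)\sum_{\mathbf b\in Y^{n+1}}e^{\sQ(\mathbf b)}\prod_{v=0}^np_N(b_v)+O\big(e^{-N^{1/3}/4}\big).
\label{effective}
\end{equation}

We evaluate the sum in units of $S=e^{m^5\omega^2}p_N(\omega)p_N(\alpha)^n\ge1$. A term with $|b_0|<\omega$ is at most $Se^{-cm^5}$. The terms with $b_0=\omega$ and $b_0=-\omega$ contribute equally, so let $b_0=\omega$. Then $\bar t_v=1-t_v$.

If some $b_v\notin\{\alpha,\omega\}$, then $t_v\bar t_v\le-c$, and the term is at most $Se^{-cm^3}$. Otherwise every $t_v$ lies in $\{0,1\}$, and the term equals $Se^{-mj}$, where $j$ is the number of edges of $H$ inside the set
$$
\{u\in V_1:t_u=1\}\cup\{v\in V_2:t_v=0\}.
$$
There are only $|Y|^{n+1}$ terms, so the sum in~\eqref{effective} equals $2S\,(i(H)+O(e^{-m/2}))$.

It follows that $Z/(2SZ_N^{n+1})=(1+O(1/m))\,i(H)$. The denominator can be computed to relative error $O(1/m)$, and the instance has size and couplings polynomial in $n/\epsilon$. This is an approximation-preserving reduction. Replacing the original measure by $\mu^{(-t)}$ amounts to setting every $a_v=-t$, and multiplying $Z$ by an efficiently computable factor.
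\end{proof}

\subsection{Torpid mixing}
\begin{proof}[Proof of Corollary~\ref{cor:worm}]
If $\mu$ is a BFS measure then so is every $\mu^{(a)}$, and Lemma~\ref{lem:BFS} and Theorem~\ref{thm:mixing} apply.

For the converse, we may assume as above that $L_\mu$ is not concave. Consider the worm process on $K_N$ with couplings $\beta/N$, and put $k=\lfloor\beta N(\alpha^2+\omega^2)/4\rfloor$. By~\eqref{expansion},
$$
\lambda\big(\sC_W\cap\{|A|=j\}\big)=Z_N\big\langle s_W\,e^{-U}U^j/j!\big\rangle.
$$
Since $U\ge-\beta/2$, we always have $\sum_j|e^{-U}U^j/j!|\le e^\beta$. On $\Gamma_{\pm\omega}$ we have $U\ge(1+c)k$, and on every other $\Gamma_b$ we have $|U|\le(1-c)k$. Poisson tail bounds, Lemma~\ref{lem:gadget} and~\eqref{pi bounds} now give
$$
\pi(|A|=k)\le CNe^{-N^{1/3}},\qquad\min\{\pi(|A|<k),\,\pi(|A|>k)\}\ge cN^{-3/2}.
$$

There are at most $N^{2k}$ states with $|A|<k$. Those among them with $\pi(A)\ge e^{-N^2}$ therefore form a set $\Omega$ with $\pi(\Omega)\ge cN^{-3/2}$. Started from $\pi(\cdot\mid\Omega)$, the process reaches $\{|A|=k\}$ within $t$ steps with probability at most $t\,\pi(|A|=k)/\pi(\Omega)$. Each step changes $|A|$ by at most one. So for large $N$, some $A\in\Omega$ satisfies
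$$
\mix(A,N^{-2})\ge e^{N^{1/4}}.
$$
Since $\log\pi(A)^{-1}\le N^2$ and $\|J\|=O(N)$, the process is not rapidly mixing.
\end{proof}

\end{document}
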